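\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=.75in]{geometry}
\allowdisplaybreaks
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\av}[1]{\big\langle #1\big\rangle}
\newcommand{\tO}{\tilde O}
\newcommand{\hX}{\hat X}
\newcommand{\hF}{\hat F}
\newcommand{\fs}{\mathfrak s}
\newcommand{\bb}{\boldsymbol\beta}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title[Information and critical fluctuations]{Information and critical fluctuations in the optimal control of many agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A planner controls $N$ interacting finite-state agents and sees only Poisson counts of the signals that they emit. The usual description of the fluctuations about the mean-field optimum is a linear-quadratic-Gaussian problem. At a phase transition the Gaussian fluctuations diverge, and we determine what replaces them.

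We consider long horizons and an interior, strictly optimal steady state with one critical mode, static or oscillatory. The mode is assumed to be controllable, visible to the Kalman filter, and confined by a quartic term. The optimal cost per unit time then has a correction of order $N^{-4/3}$, whose coefficient is the ground state energy of a quartic oscillator. Under every policy that is optimal to this order, the fluctuations have size $N^{-1/3}$ and converge to the ground state diffusion. The observations determine the Planck constant of the oscillator, and in the static case they also contribute an external field. As a result certainty equivalence fails, and unequal testing breaks the symmetry of the critical Ising model at the leading order of its fluctuations.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Most practical control with noisy observations rests on certainty equivalence. One estimates the state with a Kalman filter and feeds the estimate to a feedback law designed without reference to the sensors. For linear-quadratic-Gaussian (LQG) problems this is optimal. In general it is not, since the control also affects how much will be learned \cite{BT}.

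Palmer \cite{Pal} studied this question for a planner who controls $N$ identical agents. The mean-field limit is deterministic and uses no observations, so information acts only on the fluctuations. He showed that, when a Riccati equation is solvable, a linear Kalman controller attains the LQG correction to the cost at order $N^{-1}$. The revised version of \cite{Pal} leaves the matching lower bound unproved, because weak limits need not preserve the information constraint. The paper also exhibits an Ising model with a phase transition. At the critical point the optimal linear feedback cancels the restoring drift, and the Gaussian fluctuations grow without bound.

In this work we solve the partially observed problem at such a transition. We allow any finite number of states, smooth rates and costs, and horizons that are polynomial in $N$ and much longer than $N^{4/3}$. We assume that the mean-field problem has an interior, strictly optimal steady state, at which the linearized closed loop has a simple zero eigenvalue ($k=1$) or a simple imaginary pair ($k=2$) and is otherwise stable. The second case is the onset of periodic optimal control \cite{BFG}. Under the nondegeneracy conditions in \ref{A1}--\ref{A5} below, and for a population started near the steady state, the optimal cost per unit time is
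$$
L^*+N^{-1}\,LQG+N^{-4/3}\,\mathcal E+o(N^{-4/3}).
$$
Here $\mathcal E$ is the lowest eigenvalue of
$$
-\frac{\nu^2}{\mu}\Delta+\kappa|\xi|^4+\tau|\xi|^2+h\cdot\xi\qquad\text{on }L^2(\R^k).
$$
The infimum is over all policies that depend on the history of observations, and we give a finite-dimensional controller that attains it to this order. Every policy that does so has fluctuations of size $N^{-1/3}$, distributed according to the square of the ground state. See Theorem \ref{thm:main}.

The numbers $\mu,\kappa,\tau$ come from the mean-field problem. Information enters in two places. The number $\nu$ is the variance of the Kalman innovations along the critical mode. The field $h$ contains the derivative along that mode of the cost of the estimation error, so the planner moves the population toward states that are easier to estimate. This incentive is only of order $N^{-1}$, but at a critical point the resulting displacement is as large as the fluctuations.

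Critical fluctuations of uncontrolled mean-field systems are classical. They have size $N^{-1/4}$ and a density proportional to $\exp(-c\xi^4)$ \cite{EN,Daw}. Gaussian limits for fully observed mean-field games are proved in \cite{CP,DLR}. The closest precedent for our exponents concerns the \emph{fully observed} Ising model. A logarithmic transformation \cite{Tod} turns it into the eigenvalue problem of the Lipkin--Meshkov--Glick model, whose $N^{-4/3}$ scaling and quartic oscillator are known in physics \cite{BJP,DV,LPP}. That transformation is not available under partial observations. Deterministic optimal control near a cusp bifurcation is studied in \cite{Mil}, and LQG approximations for partially observed systems with small noise in \cite{RCK}. We know of no earlier limit theorem for partially observed control at a phase transition.

The main difficulty is the lower bound. We must show that no policy can extract more from the observations than a Kalman filter does, with an error that is $o(N^{-2/3})$ over long times. Lemma \ref{lem:orth} does this by inserting one unobserved jump into the history of the population. The insertion changes neither the observations nor the control, so it gives an exact identity for every policy. This is a controlled jump-process version of the integration by parts that Picard \cite{Pic} used for the extended Kalman filter of a diffusion. We also use power series solutions of the Hamilton--Jacobi equation \cite{Luk} and perturbed test functions \cite{PSV}.

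Some related problems are not covered here.
\begin{itemize}
\item Steady states on the boundary of the simplex, such as the disease-free states of an epidemic, have vanishing rates.
\item Several critical modes, a vanishing quartic term, or observation rates that vanish with $N$ may lead to other limits.
\item We do not treat a fixed horizon, which is too short for the critical mode to equilibrate.
\end{itemize}

\section{The many agent problem}

We use the model of \cite{Pal}. There are $N$ agents with states in $\{1,\dots,l\}$ and empirical measure $\Sigma_t$. The control $\alpha_t$ lies in a compact convex set $\mathcal A$. An agent jumps from $\sigma$ to $\gamma$ at rate $\beta(\sigma,\gamma,\Sigma_t,\alpha_t)$, and emits a signal of one of finitely many types $\upsilon$ at rate $\tilde\beta(\sigma,\upsilon,\Sigma_t,\alpha_t)$. The planner sees only $\Upsilon_t$, the vector of signal counts divided by $N$. Let $(\mathcal G_t)$ be the filtration of $\Upsilon$ and $(\mathcal F_t)$ that of the whole system. A \emph{policy} is a predictable $\mathcal A$-valued functional of the path of $\Upsilon$.

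Fix a state $S^*$ and a control $A^*$. We use linear coordinates $x\in\R^d$, $d=l-1$, for $\Sigma-S^*$, and write $a=\alpha-A^*$ and $z=(x,a)$. The corresponding processes are $z_t=(X_t,a_t)$.

Let $\mathcal T$ be the set of transitions whose rate is not identically zero, and $\mathcal O$ the set of such signal types. Each $i\in\mathcal T\cup\mathcal O$ has a counting process $Y^i$ with intensity $N\lambda_i(z_t)$, where $\lambda_{(\sigma,\gamma)}=\Sigma^\sigma\beta(\sigma,\gamma,\cdot)$ and $\lambda_\upsilon=\sum_\sigma\Sigma^\sigma\tilde\beta(\sigma,\upsilon,\cdot)$. A transition $j$ moves $X$ by a vector $n_j/N$. Put $M^i_t=Y^i_t/N-\int_0^t\lambda_i(z_s)ds$. Then
$$
dX_t=b(z_t)\,dt+dM_t,\qquad d\Upsilon_t=\tilde b(z_t)\,dt+d\tilde M_t,
$$
with $b=\sum_{\mathcal T}\lambda_jn_j$, $M=\sum_{\mathcal T}n_jM^j$, $\tilde b=(\lambda_\upsilon)_{\mathcal O}$ and $\tilde M=(M^\upsilon)_{\mathcal O}$. The covariation rates of $M$ and $\tilde M$ are $\Theta(z)/N$ and $\tilde\Theta(z)/N$, where $\Theta=\sum_{\mathcal T}\lambda_jn_jn_j^\top$ and $\tilde\Theta=\operatorname{diag}\tilde b$.

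The horizon $T=T_N$ satisfies $N^{-4/3}T\to\infty$ and is bounded by a power of $N$. For a process $\varphi$ we write $\av\varphi=T^{-1}\EE\int_0^T\varphi_t\,dt$. The cost is
$$
J^N[\alpha]=\av{L(z)+N^{-2/3}L_2(z)+N^{-1}L_1(z)}.
$$
Here $L_2$ is a quadratic form and $L_1$ is a linear form. They describe the window around the critical point, and may be zero. A bounded terminal cost would change $J^N$ by $o(N^{-4/3})$, so we omit it.

Constants $C,c>0$ do not depend on $N$, which is always taken large. The symbol $\tO$ denotes a bound up to a power of $\log N$. An event is \emph{negligible} if its probability is $O(N^{-n})$ for every $n$. Let $\mathcal N$ be the event that every increment of every $M^i$ over a subinterval of $[0,T]$ of length at most one is bounded by $N^{-1/2}\log N$. For bounded rates, Bernstein's inequality for martingales shows that $\mathcal N^c$ is negligible, uniformly in the policy. If $A$ is a Hurwitz matrix, integration by parts on unit intervals gives
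\begin{equation}\label{noise}
\Big|\int_s^t\exp((t-s')A)\,dM^i_{s'}\Big|\le CN^{-1/2}\log N\qquad\text{on }\mathcal N,\quad 0\le s\le t\le T.
\end{equation}
We often use Dynkin's formula in the following form: if a process is bounded by $C$, the average $\av{\cdot}$ of its drift is at most $2C/T$ in absolute value.

\section{Mean-field approximation at a critical point}

\subsection{Optimality and Criticality}
Put $L^*=L(0)$, and for a smooth function $W$ let
$$
\ell^W(x,a)=L(x,a)-L^*+\nabla W(x)\cdot b(x,a).
$$
\begin{enumerate}[label={\normalfont\bf A\arabic*}]
\item\label{A1} The functions $\beta,\tilde\beta,L$ are smooth. The points $S^*$ and $A^*$ are interior to the simplex and to $\mathcal A$. Each $\lambda_i(0,a)$ is positive for every admissible $a$.
\item\label{A2} We have $b(0)=0$, and there is a smooth $W^0$ with $\ell^{W^0}(z)>0$ for all admissible $z\ne0$.
\end{enumerate}
Assumption \ref{A2} is strict dissipativity \cite{GM}. It makes $(S^*,A^*)$ the unique optimal steady state, with co-state $P^*=-\nabla W^0(0)$. We extend the data smoothly beyond the simplex. With all derivatives taken at $z=0$, let $E=D_xb$, $B=D_ab$, $\tilde E=D_x\tilde b$, and
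$$
L-L^*-P^*\cdot b=x\cdot Qx+2x\cdot Va+a\cdot Ra+O(|z|^3).
$$
Without an argument, $\Theta$ and $\tilde\Theta$ are also evaluated at $0$. The stationary Riccati equation, its gain and its closed loop are
\begin{equation}\label{ARE}
E^\top Z+ZE-G^\top RG+Q=0,\qquad G=-R^{-1}(ZB+V)^\top,\qquad F=E+BG.
\end{equation}
\begin{enumerate}[label={\normalfont\bf A\arabic*},start=3]
\item\label{A3} We have $R>0$, and \eqref{ARE} has a symmetric solution $Z$ for which $F$ has either a simple eigenvalue $0$ (we set $k=1$) or a simple pair $\pm\mathrm i\omega\neq0$ (we set $k=2$). All other eigenvalues have negative real part. With $p$ as below, $pB\ne0$.
\end{enumerate}
Choose $p:\R^d\to\R^k$ and $r:\R^k\to\R^d$ with $pr=I$, $pF=\Omega p$ and $Fr=r\Omega$. Here $\Omega=0$ if $k=1$, and $\Omega=\omega\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ if $k=2$. Set
$$
x^\perp=x-rpx,\qquad \mathsf M=pBR^{-1}B^\top p^\top,\qquad \mu=k^{-1}\tr\mathsf M>0.
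$$

For a homogeneous polynomial $\varphi$ on $\R^d$, let $\varphi^{\rm av}(\xi)$ be $\varphi(r\xi)$ if $k=1$, and the mean of $\varphi(r\,\cdot)$ over the circle of radius $|\xi|$ if $k=2$. Then
\begin{equation}\label{homol}
\varphi^{\rm av}=0\quad\Longleftrightarrow\quad\varphi=\nabla\varphi_1\cdot Fx\ \text{ for a homogeneous $\varphi_1$ of the same degree.}
\end{equation}
Indeed, in degree $n$ the eigenvalues of $\varphi_1\mapsto\nabla\varphi_1\cdot Fx$ are the sums of $n$ eigenvalues of $F$. If $k=2$ and $n$ is odd, the map is invertible and all averages vanish. Otherwise $0$ is a simple eigenvalue. The range then has codimension one and lies in the kernel of the averaging, which is a proper subspace.

\subsection{Normal Form}
\begin{lemma}\label{lem:nf}
Assume \ref{A1}--\ref{A3}. There are a number $\kappa$, a polynomial $W=-P^*\cdot x+x\cdot Zx+O(|x|^3)$, and a quadratic map $\hat p(x)=px+O(|x|^2)$ with the following properties. Write $\ell=\ell^W$ and $\ell_*=\min_a\ell$. For small $x$ the minimum is attained at a unique, smooth $\bar a(x)=Gx+O(|x|^2)$, and
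\begin{align}
\ell_*(x)&=\kappa\big(|px|^4+|x^\perp|^4\big)+O(|x|^5),\label{nf1}\\
D\hat p(x)\,b(x,\bar a(x))&=\Omega\hat p(x)+O(|x|^3).\label{nf2}
\end{align}
If $\kappa>0$, then $W,\bar a,\hat p$ can be changed outside a neighborhood of $0$ so that they are smooth, $\bar a$ and $\hat p$ have compact support, and for all admissible $(x,a)$
\begin{equation}\label{coercive}
\ell(x,a)\ge c\big(|a-\bar a(x)|^2+|x|^4\big).
\end{equation}
\end{lemma}

\begin{proof}
If $\nabla W(0)=-P^*$, then $\ell^W(0,\cdot)=\ell^{W^0}(0,\cdot)$ has a unique, nondegenerate minimum at $0$. Hence for small $x$ the minimizer is unique and smooth, and $\ell-\ell_*\ge c|a-\bar a(x)|^2$.

Start from $W=-P^*\cdot x+x\cdot Zx$. By \eqref{ARE}, $\ell_*=\ell_3+O(|x|^4)$ and $b(x,\bar a(x))=Fx+b_2(x)+O(|x|^3)$, where subscripts denote homogeneous degrees. By the envelope theorem, adding a term $W_n$ with $n\ge3$ changes $\ell_*$ by $\nabla W_n\cdot Fx+O(|x|^{n+1})$. It changes $b(x,\bar a(x))$ by $-\frac12BR^{-1}B^\top\nabla W_n+O(|x|^n)$.

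We claim that $\ell_3^{\rm av}=0$. This is automatic for $k=2$. For $k=1$, the range of $F$ is $\ker p$ and $pB\neq0$, so $Db(0)$ is onto. There is thus a curve $z(s)=s(r,Gr)+O(s^2)$ on which $b=0$. On this curve $0\le\ell^{W^0}=\ell^W=\ell_3(r)s^3+O(s^4)$ for both signs of $s$, which proves the claim.

By \eqref{homol} we can choose $W_3$ to cancel $\ell_3$. If $k=1$ we may still add $s(px)^3$, which changes $pb_2(r)$ by $-\frac32\mu s$. We choose $s$ so that $pb_2(r)=0$. The equation $Dp_2\,Fx-\Omega p_2=-pb_2$ now has a homogeneous quadratic solution. For $k=1$ this is \eqref{homol}. For $k=2$ it holds because no sum of two eigenvalues of $F$ equals $\pm\mathrm i\omega$. Then $\hat p=px+p_2$ satisfies \eqref{nf2}. Let $\ell_4$ be the quartic term of $\ell_*$ at this stage, and define $\kappa$ by $\ell_4^{\rm av}=\kappa|\xi|^4$. By \eqref{homol}, a choice of $W_4$ gives \eqref{nf1}.

Suppose $\kappa>0$, and call this polynomial $W^1$. Then $\ell^{W^1}>0$ for $x\ne0$ in some closed ball. Take $0\le\chi\le1$ supported in that ball and equal to $1$ near $0$. Take $\vartheta$ with $\vartheta(s)=s$ near $0$, $0\le\vartheta'\le1$, and $\sup|\vartheta|$ small. Normalize $W^0(0)=0$ and set $W=W^0+\chi\,\vartheta(W^1-W^0)$. Then $W=W^1$ near $0$, and
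$$
\ell^W=(1-\chi\vartheta')\ell^{W^0}+\chi\vartheta'\ell^{W^1}+\vartheta\,\nabla\chi\cdot b.
$$
On the support of $\nabla\chi$ both $\ell^{W^0}$ and $\ell^{W^1}$ are bounded below by a positive constant. So $\ell^W>0$ for all $x\ne0$ if $\sup|\vartheta|$ is small enough. After cutting off $\bar a$ and $\hat p$, compactness gives \eqref{coercive}.
\end{proof}

The proof computes $\kappa$ from the Taylor coefficients of the data by solving linear equations.
\begin{enumerate}[label={\normalfont\bf A\arabic*},start=4]
\item\label{A4} This number $\kappa$ is positive.
\end{enumerate}

\section{Critical Fluctuations of the Mean Field Limit}

\subsection{Quartic Oscillator Approximation}
The stationary Kalman filter is given by
\begin{equation}\label{FARE}
E\Pi+\Pi E^\top-K\tilde\Theta K^\top+\Theta=0,\qquad K=\Pi\tilde E^\top\tilde\Theta^{-1},\qquad \hF=E-K\tilde E.
\end{equation}
\begin{enumerate}[label={\normalfont\bf A\arabic*},start=5]
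\item\label{A5} Equation \eqref{FARE} has a solution $\Pi\ge0$ for which $\hF$ is Hurwitz and $pK\ne0$.
\end{enumerate}
We assume \ref{A1}--\ref{A5} throughout this section. Put
$$
\mathsf D=pK\tilde\Theta K^\top p^\top,\qquad\nu=k^{-1}\tr\mathsf D>0.
$$
For small $x$, let $\Pi(x)$ be the solution near $\Pi$ of \eqref{FARE} with $D_xb,D_x\tilde b,\Theta,\tilde\Theta$ evaluated at $(x,Gx)$. It exists and is smooth by the implicit function theorem. Let $R(x)=\frac12D_{aa}\ell(x,\bar a(x))$ and $\Gamma(x)=D\bar a(x)^\top R(x)D\bar a(x)$. The cost of the Gaussian fluctuations near $x$ is
$$
\mathsf c(x)=\tfrac12\tr\big(D^2W(x)\,\Theta(x,Gx)\big)+\tr\big(\Gamma(x)\Pi(x)\big).
$$
Its value at $0$ is the usual stationary LQG cost,
$$
LQG=\tr(Z\Theta)+\tr(G^\top RG\,\Pi).
$$
Define $\tau$ by $(L_2(x,Gx))^{\rm av}=\tau|\xi|^2$, and set
$$
h=\nabla\mathsf c(0)\cdot r+L_1(r,Gr)\ \text{ if }k=1,\qquad h=0\ \text{ if }k=2.
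$$

Let $U(\xi)=\kappa|\xi|^4+\tau|\xi|^2+h\cdot\xi$. Let $\mathcal E$ be the lowest eigenvalue of $-\nu^2\mu^{-1}\Delta+U$, and $\psi>0$ its eigenfunction with $\int\psi^2=1$. It is radial if $k=2$. Put
$$
f=-\frac{2\nu}{\mu}\log\psi,\qquad u^*=-\tfrac12R^{-1}B^\top p^\top\nabla f.
$$
Then
\begin{equation}\label{HJB}
\frac\nu2\Delta f-\frac\mu4|\nabla f|^2+U=\mathcal E.
\end{equation}
The Liouville--Green asymptotics of a decaying solution \cite[Ch.~6]{Olv} show that the radial derivative of $f$ is asymptotic to $2(\kappa/\mu)^{1/2}|\xi|^2$. Since \eqref{HJB} is an ordinary differential equation on each ray, it follows that
\begin{equation}\label{growth}
\xi\cdot\nabla f\ge c|\xi|^3-C,\qquad|D^nf|\le C(1+|\xi|)^{2n}\quad(n=1,2,3).
\end{equation}

We estimate the state by an extended Kalman filter with constant gain \cite{SA}, modified far from $0$. Let $g(x,a)=b(x,a)-K\tilde b(x,a)-\hF x$, so that $D_xg(0)=0$. Let $\pi$ be the projection onto the ball $|x|\le\rho$. The radius $\rho$ is fixed and small. In particular, the local descriptions of $W,\bar a,\hat p$ hold, and all rates are positive, for $|x|\le2\rho$. For any policy define
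\begin{equation}\label{filter}
d\hX_t=\big(\hF\hX_t+g(\pi\hX_t,a_t)\big)dt+K\,d\Upsilon_t,\qquad\hX_0=0.
\end{equation}
While $|\hX|\le\rho$, this reads $d\hX=b(\hX,a)dt+K(d\Upsilon-\tilde b(\hX,a)dt)$. The error $e=X-\hX$ solves
\begin{equation}\label{error}
de=\big(\hF e+g(X,a)-g(\pi\hX,a)\big)dt+dM-K\,d\tilde M.
\end{equation}
We have $|\hX_t|\le C(1+|\Upsilon_t|)$. All quantities below therefore have moments polynomial in $N$, and negligible events may be ignored in expectations.

Let $\delta_N=N^{-1/2}\log^2N$. We use the processes
\begin{gather*}
w=a-\bar a(X),\qquad v=a-\bar a(\hX),\qquad\check e=e\,1_{\{|e|\le\delta_N\}},\qquad\iota=1_{\{|v|\le N^{-1/4},\ |\hX|\le N^{-1/8}\}},\\
\fs=N^{1/3}X,\qquad\xi=N^{1/3}\hat p(\hX),\qquad u=N^{2/3}\iota\,v.
\end{gather*}
Note that $v,\iota,\xi,u$ are $\mathcal G$-adapted. A sequence of initial laws and policies is \emph{localized} if
$$
\av{|w|^2+|X|^4}=\tO(N^{-1}).
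$$
This allows rare excursions of order one. We will see that every competitive sequence is localized.

\subsection{Estimates for the Filter}
Let $t_N=\log^2N$. For $t\ge2t_N$, let $\mathcal B_t$ be the event that $\mathcal N$ fails, or $\sup_{[t-2t_N,t]}|X|>\rho$, or $\int_{t-2t_N}^t|a|>1$. For $t<2t_N$, let $\mathcal B_t$ be the sure event.

\begin{lemma}\label{lem:err}
Off $\mathcal B_t$ we have $|e_s|\le\delta_N$ for $t-t_N\le s\le t$. For a localized sequence,
$$
\av{1_{\mathcal B}+|e-\check e|+|e|^2+|v|^2+|\hX|^4}=\tO(N^{-1}),\qquad\av{1-\iota}=\tO(N^{-1/2}).
$$
\end{lemma}

\begin{proof}
The forcing in \eqref{error} is bounded, so $|e|\le C$ on $\mathcal N$ by \eqref{noise}. When $|X|\le\rho$ the forcing is at most $C(\rho+|a|)|e|$. Off $\mathcal B_t$, with $s_1=t-2t_N$, we thus have
$$
|e_s|\le C\exp(-c(s-s_1))+CN^{-1/2}\log N+C\int_{s_1}^s\exp(-c(s-s'))(\rho+|a_{s'}|)|e_{s'}|\,ds'.
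$$
We choose $\rho$ with $C\rho\le c/2$. Since $\int|a|\le1$, Gronwall's inequality gives $|e_s|\le C\exp(-c(s-s_1)/2)+CN^{-1/2}\log N$. This proves the first claim.

On $\mathcal N$, if $|X|$ exceeds $\rho$ in the window, it exceeds $\rho/2$ on a subinterval of length $c$. Markov's and H\"older's inequalities give
$$
\PP(\mathcal B_t)\le\PP(\mathcal N^c)+Ct_N^3\,\EE\int_{t-2t_N}^t|z_s|^4ds,\qquad t\ge2t_N.
$$
As $|z|^4\le C(|w|^2+|X|^4)$, we get $\av{1_{\mathcal B}}=\tO(N^{-1})$. The other bounds follow from $|e|\le C$ on $\mathcal N$, from $|v|\le|w|+C|e|$, and from Markov's inequality.
\end{proof}

The next lemma says that the observations contain almost no further information on $e$.

\begin{lemma}\label{lem:orth}
For a localized sequence, $\av{\big|\EE[\check e_t\,|\,\mathcal G_t]\big|^2}=\tO(N^{-3/2})$.
\end{lemma}

\begin{proof}
Fix $t\ge2t_N$ and let $s_0=t-t_N$. Integrals without limits are over $(s_0,t]$. Write $\EE[\check e_t|\mathcal G_t]=\mathsf m$, where $\mathsf m$ is a functional of the observed path with $|\mathsf m|\le\delta_N$. Set
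$$
\Phi_s=\exp((t-s)\hF),\qquad\Xi=\int\Phi_s\,(dM_s-K\,d\tilde M_s),\qquad d_t=\frac1N\Big(\EE\int|z_s|^2ds+\PP(\mathcal B_t)+\frac1N\Big).
$$
We show that $\EE|\mathsf m|^2=\tO(d_t)$, uniformly in $t$. The lemma then follows from Lemma \ref{lem:err} and $\av{|z|^2}=\tO(N^{-1/2})$.

\emph{Step 1: an auxiliary system.} Off $\mathcal B_t$, the forcing in \eqref{error} is at most $C(|z|+\delta_N)\delta_N$ on $[s_0,t]$. Hence $\EE\big[|e_t-\Xi|^2;\mathcal B_t^c\big]=\tO(d_t)$.

Choose smooth rates, defined for all $x\in\R^d$, that agree with the $\lambda_i$ for $|x|\le\rho$, have bounded derivatives, and lie between two positive constants. The auxiliary system follows the original one up to time $s_0$, and then uses these rates with the same policy. We write $\EE^\circ$ for its expectation. If both systems are built by thinning the same Poisson random measures, they agree up to time $t$ off $\mathcal B_t$. In both, $|\Xi|\le\delta_N$ outside a negligible event. Since $\EE|\mathsf m|^2=\EE[\mathsf m\cdot\check e_t]$, we obtain
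\begin{equation}\label{step1}
\EE|\mathsf m|^2\le\EE^\circ[\mathsf m\cdot\Xi]+(\EE|\mathsf m|^2)^{1/2}\,\tO(d_t^{1/2})+\tO(d_t).
\end{equation}
The coupling also gives $\EE^\circ|\mathsf m|^2\le\EE|\mathsf m|^2+\tO(d_t)$ and $\EE^\circ\int(|z|^2\wedge1)=\tO(Nd_t)$. From now on all processes and rates are those of the auxiliary system.

\emph{Step 2: inserting a jump.} Condition on $\mathcal F_{s_0}$. Let $\mathcal P$ be the set of pairs $(s,i)$ such that $Y^i$ jumps at time $s\in(s_0,t]$. With respect to independent Poisson processes of rate $N$, its law has the density \cite[Ch.~VI]{Bre}
$$
\prod_{(s,i)\in\mathcal P}\lambda_i(X_{s-},a_s)\ \exp\Big(N\sum_i\int(1-\lambda_i(z_s))\,ds\Big).
$$
Add to $\mathcal P$ a point $(s,j)$ with $j\in\mathcal T$. The observations do not change, so neither do $a$ and $\mathsf m$. The path $X$ is shifted by $n_j/N$ on $[s,t]$. The density is therefore multiplied by $\lambda_j(X_{s-},a_s)\mathcal Z^j_{s,t}$, where
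$$
\mathcal Z^j_{s,t}=1+\sum_i\int_s^t\mathcal Z^j_{s,s'-}\,\varrho_{ji}(X_{s'-},a_{s'})\,dM^i_{s'},\qquad
\varrho_{ji}(x,a)=N\Big(\frac{\lambda_i(x+n_j/N,a)}{\lambda_i(x,a)}-1\Big).
$$
The Mecke formula \cite[Thm.~4.1]{LP} states that a Poisson process with intensity measure $\mathsf n$ satisfies $\EE\sum_{y\in\mathcal P}\varphi(y,\mathcal P)=\int\EE\,\varphi(y,\mathcal P\cup\{y\})\,\mathsf n(dy)$. For bounded deterministic $\R^d$-valued functions $c_j$ it gives $\EE^\circ[\mathsf m\cdot\int c_j\,dY^j]=N\,\EE^\circ[\mathsf m\cdot\int c_j\lambda_j(z_s)\mathcal Z^j_{s,t}\,ds]$. That is,
\begin{equation}\label{exact}
\EE^\circ[\mathsf m\cdot\mathcal S]=0,\qquad
\mathcal S=\sum_{j\in\mathcal T}\Big(\int c_j(s)\,dM^j_s-\int c_j(s)\lambda_j(z_s)(\mathcal Z^j_{s,t}-1)\,ds\Big).
\end{equation}

\emph{Step 3: choice of the weights.} Let $\gamma_i=\nabla_x\log\lambda_i(0)$. The $\varrho_{ji}$ are bounded, and $\varrho_{ji}=n_j\cdot\gamma_i+O(|z|\wedge1+N^{-1})$. The It\^o isometry first gives $\EE^\circ[(\mathcal Z^j_{s,t}-1)^2|\mathcal F_s]\le Ct_N/N$. It then gives
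$$
\EE^\circ\Big|\lambda_j(z_s)(\mathcal Z^j_{s,t}-1)-\lambda_j(0)\sum_i(n_j\cdot\gamma_i)(M^i_t-M^i_s)\Big|^2=\tO(d_t).
$$
Take $c_j(s)=\Phi_s(n_j+\Pi\gamma_j)$. By \eqref{FARE},
$$
\sum_{j\in\mathcal T}\lambda_j(0)\,c_j(s)\,n_j^\top=\Phi_s(\Theta+\Pi E^\top)=-\Phi_s\hF\Pi=\frac{d}{ds}\Phi_s\Pi.
$$
Exchanging the order of integration, we find that up to an error of mean square $\tO(d_t)$,
$$
\mathcal S=\sum_{j\in\mathcal T}\int\Phi_s(n_j+\Pi\gamma_j)\,dM^j_s-\sum_{i\in\mathcal T\cup\mathcal O}\int(\Phi_s-\Phi_{s_0})\Pi\gamma_i\,dM^i_s.
$$
The matrix $\Phi_{s_0}$ is smaller than any power of $N$. The terms $\Phi_s\Pi\gamma_j$ with $j\in\mathcal T$ cancel, and the vectors $\Pi\gamma_\upsilon$ with $\upsilon\in\mathcal O$ are the columns of $K$. Thus $\EE^\circ|\mathcal S-\Xi|^2=\tO(d_t)$. By \eqref{exact}, $|\EE^\circ[\mathsf m\cdot\Xi]|\le(\EE^\circ|\mathsf m|^2)^{1/2}\tO(d_t^{1/2})$, and \eqref{step1} gives $\EE|\mathsf m|^2=\tO(d_t)$.
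\end{proof}

It follows that the planner sees the critical mode as a fully observed controlled process.

\begin{lemma}\label{lem:slow}
For a localized sequence,
$$
d\xi_t=\Omega\xi_t\,dt+N^{-1/3}(pBu_t+\epsilon_t)\,dt+d\mathcal M_t.
$$
Here $\mathcal M$ is a $\mathcal G$-martingale with jumps of size $O(N^{-2/3})$ at rate $O(N)$. Its covariation rate is $N^{-1/3}(\mathsf D+\epsilon'_t)$, and $\av{|\epsilon|+|\epsilon'|}\to0$.
\end{lemma}

\begin{proof}
For $|\hX|\le\rho$, the $\mathcal F$-drift of $\hX$ is $b(\hX,\bar a(\hX)+v)+K(\tilde b(X,a)-\tilde b(\hX,a))$. By \eqref{nf2}, the $\mathcal F$-drift of $\hat p(\hX)$ is
\begin{equation}\label{drift}
\Omega\hat p(\hX)+pBv+pK\tilde Ee+O\big(|\hX|^3+(|v|+|e|)(|\hX|+|v|+|e|)+N^{-1}\big).
\end{equation}
This holds trivially for $|\hX|>\rho$, because $\hat p$ has compact support. The $\mathcal G$-drift is the conditional expectation of \eqref{drift} given $\mathcal G_t$. By Lemmas \ref{lem:err} and \ref{lem:orth} and H\"older's inequality, the averages of the remainder, of $|v|(1-\iota)$, and of $|\EE[e_t|\mathcal G_t]|$ are all $\tO(N^{-3/4})$. So $\av{|\epsilon|}=\tO(N^{-1/12})$.

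A signal of type $\upsilon$ has $\mathcal G$-intensity $N\EE[\lambda_\upsilon(z_t)|\mathcal G_t]$. It moves $\xi$ by $N^{-2/3}\big(pK_\upsilon+O(|\hX|\wedge1+N^{-1})\big)$, where $K_\upsilon$ is the corresponding column of $K$. This gives the claims on $\mathcal M$.
\end{proof}

\subsection{Expansion of the Cost}
Dynkin's formula for $W(X)$ gives, for every policy,
\begin{equation}\label{rotated}
J^N-L^*=\av{\ell(z)+N^{-2/3}L_2(z)}+N^{-1}\av{\tfrac12\tr(D^2W(X)\Theta(z))+L_1(z)}+O(N^{-2}+T^{-1}).
\end{equation}
Define
$$
\Delta^N=N^{4/3}\big(J^N-L^*-N^{-1}LQG\big),\qquad U_N(s)=N^{4/3}\ell_*(N^{-1/3}s)+\tau|ps|^2+h\cdot ps.
$$
By Lemma \ref{lem:nf}, $c|s|^4-C\le U_N(s)\le C(1+|s|^4)$, and $U_N(s)\to U(ps)+\kappa|s^\perp|^4$ locally uniformly.

\begin{lemma}\label{lem:cost}
For a localized sequence, $\av{|\fs-r\xi|}\to0$ and
$$
\Delta^N=(1+o(1))\av{u\cdot Ru}+\av{U_N(\fs)}+\mathcal R^N+o(1),
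$$
where $\mathcal R^N=N^{4/3}\av{(\ell(z)-\ell_*(X))(1-\iota\,1_{\{|e|\le\delta_N\}})}\ge0$.
\end{lemma}

\begin{proof}
\emph{Step 1: averaging.} Both $a-GX$ and $b(z)-FX$ are $O(|w|+|X|^2)$. Let $\varphi$ be homogeneous of degree $n\in\{1,2\}$ with $\varphi^{\rm av}=0$. Dynkin's formula for the polynomial $\varphi_1$ of \eqref{homol} gives
\begin{equation}\label{avg}
\av{\varphi(X)}=\tO(N^{-(n+1)/4}).
\end{equation}
In particular $\av{|\fs^\perp|^2}=\tO(N^{-1/12})$. Also $|\xi-p\fs|\le CN^{1/3}(|e|+|\hX|^2)$, which proves the first claim. From \eqref{avg} we further get
\begin{equation}\label{window}
N^{-2/3}\av{L_2(z)}=N^{-2/3}\tau\av{|pX|^2}+\tO(N^{-17/12}).
\end{equation}

\emph{Step 2: the cost of control.} Where $\iota=1$ and $|e|\le\delta_N$, we have $w=v-D\bar a(\hX)e+O(\delta_N^2)$. Taylor's formula gives
$$
\ell(z)-\ell_*(X)=v\cdot R(\hX)v-2v\cdot R(\hX)D\bar a(\hX)e+e\cdot\Gamma(X)e+O(|v|^3+\delta_N^3).
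$$
Multiply by $\iota\,1_{\{|e|\le\delta_N\}}$ and average. In the first term we may drop the indicator of $\{|e|\le\delta_N\}$, and in the third we may drop $\iota$. By Lemma \ref{lem:err}, each change costs $\tO(N^{-3/2})$. In the cross term the factor multiplying $\check e_t$ is $\mathcal G_t$-measurable. By Lemma \ref{lem:orth}, that term is $\av{|u|^2}^{1/2}\tO(N^{-17/12})$. Hence
\begin{equation}\label{control}
N^{4/3}\av{\ell-\ell_*}=(1+o(1))\av{u\cdot Ru}+N^{4/3}\av{\check e\cdot\Gamma(X)\check e}+\mathcal R^N+o(1).
\end{equation}

\emph{Step 3: the cost of estimation.} Let $\hF(x)$ and $\hat\Theta(x)$ be the values of $D_xb-KD_x\tilde b$ and $\Theta+K\tilde\Theta K^\top$ at $(x,Gx)$, with $K$ fixed. There is a symmetric matrix function $\Lambda(x)=\Lambda_0+\Lambda_1(x)$, with $\Lambda_1$ linear, such that
\begin{equation}\label{lyap}
\hF(x)^\top\Lambda(x)+\Lambda(x)\hF(x)+\Lambda_1(Fx)+\Gamma(x)=O(|x|^2).
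\end{equation}
Indeed, the operators acting on $\Lambda_0$ and $\Lambda_1$ are invertible. Their eigenvalues are sums of two eigenvalues of $\hF$ and at most one of $F$, so they have negative real part.

Apply Dynkin's formula to $\chi(e/\delta_N)\,e\cdot\Lambda(X)e$, where $\chi\in C_c^\infty$ equals $1$ on the ball of radius $2$. The drift is always $O(\delta_N)$. Where $|e|\le\delta_N$ and $|X|\le\rho/2$, by \eqref{error} and \eqref{lyap} it equals
$$
-e\cdot\Gamma(X)e+N^{-1}\tr\big(\Lambda(X)\hat\Theta(X)\big)+O\big(\delta_N^2(|w|+|X|^2+\delta_N)\big).
$$
The remaining set has average probability $\tO(N^{-1})$. Therefore
$$
\av{\check e\cdot\Gamma(X)\check e}=N^{-1}\av{\tr(\Lambda\hat\Theta)(X)}+\tO(N^{-3/2}).
$$
Let $K(x)$ be the gain that belongs to $\Pi(x)$. The Riccati equation for $\Pi(x)$ can be written
$$
\hF(x)\Pi(x)+\Pi(x)\hF(x)^\top+\hat\Theta(x)=(K-K(x))\,\tilde\Theta(x,Gx)\,(K-K(x))^\top=O(|x|^2).
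$$
Taking the trace against $\Lambda(x)$ and using \eqref{lyap},
$$
\tr(\Lambda\hat\Theta)(x)=\tr(\Gamma(x)\Pi(x))+\tr(\Lambda_1(Fx)\Pi)+O(|x|^2).
$$
The middle term is a linear form whose average $(\cdot)^{\rm av}$ vanishes. Expanding to first order, and using \eqref{avg} with $n=1$ and $\av{|X|^2}=\tO(N^{-1/2})$, we obtain
$$
\av{\tfrac12\tr(D^2W(X)\Theta(z))+L_1(z)+N\check e\cdot\Gamma(X)\check e}=LQG+\av{h\cdot pX}+\tO(N^{-1/2}).
$$
Insert this, \eqref{window} and \eqref{control} into \eqref{rotated}.
\end{proof}

Let $\mathsf t$ be uniform on $[0,T]$ and independent of the system, so that $\av\varphi=\EE\varphi_{\mathsf t}$.

\begin{lemma}\label{lem:limit}
Consider a localized sequence with $\av{|\fs|^4+|u|^2}\le C$. The laws of $(\fs_{\mathsf t},\xi_{\mathsf t},u_{\mathsf t})$ are tight. Every limit point $(\fs,\xi,u)$ satisfies $\fs=r\xi$ and
\begin{equation}\label{square}
\EE\big[u\cdot Ru+U(\xi)\big]=\mathcal E+\EE\big[(u-u^*(\xi))\cdot R(u-u^*(\xi))\big].
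\end{equation}
If $u=u^*(\xi)$ almost surely, then $\xi$ has density $\psi^2$.
\end{lemma}

\begin{proof}
Tightness and $\fs=r\xi$ follow from Lemma \ref{lem:cost}, and the limit has $\EE[|\xi|^4+|u|^2]<\infty$. For $\varphi\in C_c^\infty(\R^k)$, Lemma \ref{lem:slow} and Dynkin's formula give
$$
N^{1/3}\av{\nabla\varphi(\xi)\cdot\Omega\xi}+\av{\nabla\varphi(\xi)\cdot pBu+\tfrac12\tr(\mathsf D\,D^2\varphi(\xi))}\to0.
$$
If $k=2$, dividing by $N^{1/3}$ shows that the limit law of $\xi$ is rotation invariant. In that case we next take $\varphi$ radial, so that the first term vanishes. In both cases the limit satisfies
\begin{equation}\label{stationary}
\EE\big[\nabla\varphi(\xi)\cdot pBu+\tfrac\nu2\Delta\varphi(\xi)\big]=0.
\end{equation}
Take $\varphi=f\chi(\cdot/n)$ with a radial cutoff $\chi$. By \eqref{growth} and dominated convergence, \eqref{stationary} holds for $\varphi=f$. Now
$$
u\cdot Ru+\nabla f\cdot pBu=(u-u^*)\cdot R(u-u^*)-\tfrac14\nabla f\cdot\mathsf M\nabla f,
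$$
and $\EE[\nabla f\cdot\mathsf M\nabla f]=\mu\,\EE|\nabla f|^2$, by rotation invariance if $k=2$. With \eqref{HJB} this gives \eqref{square}.

If $u=u^*(\xi)$, then \eqref{stationary} becomes $\EE[\nu\Delta\varphi-\mu\nabla f\cdot\nabla\varphi]=0$. For $k=2$ this extends to nonradial $\varphi$ by averaging over rotations. By elliptic regularity $\xi$ has a smooth density $m$, and the field $\psi^2\nabla(m/\psi^2)$ is divergence free. For $k=2$ the field is smooth and radial, hence zero. For $k=1$ it is constant. The constant is zero because $m\ge0$ and $\psi^{-2}$ is not integrable at either end of the line. So $m=\psi^2$.
\end{proof}

\subsection{Limit Theorem}
We first construct a policy that attains $\mathcal E$. We say that the population \emph{starts near $S^*$} if the event $|X_0|>N^{-1/2}\log N$ is negligible. This holds when the agents start independently with law $S^*$.

\begin{proposition}\label{prop:upper}
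Assume \ref{A1}--\ref{A5}, and let the population start near $S^*$. With $\hX$ given by \eqref{filter}, use
\begin{equation}\label{policy}
\alpha_t=A^*+\bar a(\hX_{t-})+N^{-2/3}\,u^*\big(N^{1/3}\hat p(\hX_{t-})\big)
\end{equation}
until $|\hX|$ first reaches $\rho$, and $A^*$ afterwards. Then $\Delta^N\to\mathcal E$.
\end{proposition}

\begin{proof}
By \eqref{growth}, $|a|\le C(|\hX|+N^{-2/3})$, so the policy is admissible for small $\rho$. We may condition on $|X_0|\le N^{-1/2}\log N$. The spectra of $\hF$ and $\Omega$ are disjoint, so there is a matrix $\mathsf S$ with $\mathsf S\hF-\Omega\mathsf S=-pK\tilde E$. Put $\zeta=\xi+N^{1/3}\mathsf Se$. Let $T'\le T$ be the first time at which
$$
|\hX|\ge\rho,\qquad\text{or}\qquad|e|+|X^\perp|\ge\delta_N,\qquad\text{or}\qquad|\zeta|\ge N^{1/100},
$$
with $T'=T$ if there is no such time.

For $|x|\le\rho$ we have $|x|\le C(|\hat p(x)|+|x^\perp|)$. Before $T'$, therefore,
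\begin{equation}\label{small}
|\hX|+|z|\le CN^{-1/3}(1+|\zeta|),\qquad|v|\le CN^{-2/3}(1+|\zeta|)^2.
\end{equation}
Jumps of $\hX$ are $O(N^{-1})$, so the first condition does not cause the stop. On $\mathcal N$, \eqref{error} and \eqref{noise} give $|e|\le CN^{-1/2}\log N$ up to $T'$. The drift of $X^\perp$ is $FX^\perp+O(|e|+|v|+|X|^2)$, and $F$ is Hurwitz on $\ker p$. So $X^\perp$ obeys the same bound, and on $\mathcal N$ only the third condition can cause the stop.

By \eqref{drift}, \eqref{error}, \eqref{growth} and \eqref{small}, the $\mathcal F$-drift of $\zeta$ before $T'$ is
$$
\Omega\zeta+N^{-1/3}\big(-\tfrac12\mathsf M\nabla f(\zeta)+o(1)\big),
$$
with a uniform $o(1)$. Here the choice of $\mathsf S$ has absorbed the terms linear in $e$. The jumps of $\zeta$ have size $O(N^{-2/3})$ and rate $O(N)$.

Choose a symmetric $\mathsf M_1$ with $\Omega^\top\mathsf M_1+\mathsf M_1\Omega=\mathsf M-\mu I$. For $k=1$ take $\mathsf M_1=0$. For $k=2$ a solution exists because the right side is traceless. For an integer $n\ge2$ let
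$$
\mathcal V(\zeta)=|\zeta|^{2n}+N^{-1/3}n|\zeta|^{2n-2}\zeta\cdot\mathsf M_1\nabla f(\zeta).
$$
For $k=2$ the function $f$ is radial, so differentiating the second term along $\Omega\zeta$ replaces $\mathsf M_1$ by $\mathsf M-\mu I$. Before $T'$ the drift of $\mathcal V$ is thus
\begin{align*}
&N^{-1/3}\Big(-n\mu|\zeta|^{2n-2}\zeta\cdot\nabla f+O\big((1+|\zeta|)^{2n-1}+N^{-1/3}(1+|\zeta|)^{2n+5}\big)\Big)\\
&\qquad\le N^{-1/3}\big(C_n-c_n|\zeta|^{2n+1}\big).
\end{align*}
Also $\mathcal V\ge\frac12|\zeta|^{2n}-1$ up to $T'$, and $|\zeta_0|\le1$. It follows that
$$
\EE|\zeta_{T'}|^{2n}+N^{-1/3}\,\EE\int_0^{T'}|\zeta_t|^{2n+1}dt\le C_nN^{-1/3}T.
$$
As $n$ is arbitrary, $\{T'<T\}$ is negligible, and by \eqref{small} all moments of $\fs_{\mathsf t}$ and $u_{\mathsf t}$ are bounded.

At almost every time before $T'$ we have $|w|\le C\delta_N$, $|e|\le\delta_N$, $\iota=1$ and $u=u^*(\xi)$. So the sequence is localized and $\mathcal R^N\to0$. Lemmas \ref{lem:cost} and \ref{lem:limit}, with uniform integrability, give $\Delta^N\to\mathcal E$.
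\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume \ref{A1}--\ref{A5}. Let $N^{-4/3}T\to\infty$, with $T$ bounded by a power of $N$.
\begin{enumerate}[label={\normalfont(\alph*)}]
\item For all sequences of initial laws and policies, $\liminf\Delta^N\ge\mathcal E$. If the population starts near $S^*$, then
$$
\inf_\alpha J^N[\alpha]=L^*+N^{-1}LQG+N^{-4/3}\mathcal E+o(N^{-4/3}).
$$
\item For every sequence with $\Delta^N\to\mathcal E$, the variable $N^{1/3}X_{\mathsf t}$ converges in law to $r\eta_0$, where $\eta_0$ has density $\psi^2$. Moreover the policy agrees asymptotically with \eqref{policy}:
$$
N^{2/3}\big(a_{\mathsf t}-\bar a(\hX_{\mathsf t})\big)-u^*(\xi_{\mathsf t})\to0\quad\text{in probability.}
$$
\item For every such sequence, the finite-dimensional distributions of
$$
s\mapsto\exp(-N^{1/3}s\,\Omega)\,N^{1/3}pX_{(\mathsf t+N^{1/3}s)\wedge T},\qquad s\ge0,
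$$
converge to those of the stationary solution of $d\eta=\nu\nabla\log\psi(\eta)\,ds+\sqrt\nu\,d\mathsf B$, where $\mathsf B$ is a standard Brownian motion in $\R^k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider a subsequence on which $\Delta^N$ is bounded above, and put $y=\av{|w|^2+|X|^4}$. By \eqref{rotated} and \eqref{coercive}, $cy\le CN^{-1}+CN^{-2/3}(y+y^{1/2})$. So $y=O(N^{-1})$, and the subsequence is localized. Lemma \ref{lem:cost} and $U_N\ge c|s|^4-C$ then give $\av{|\fs|^4+|u|^2}\le C$. Pass to a further subsequence that converges as in Lemma \ref{lem:limit}. By Fatou's lemma and \eqref{square},
$$
\liminf\Delta^N\ge\mathcal E+\EE\big[(u-u^*(\xi))\cdot R(u-u^*(\xi))\big].
$$
With Proposition \ref{prop:upper}, this proves (a). If $\Delta^N\to\mathcal E$, every limit point has $u=u^*(\xi)$, and so $\xi$ has density $\psi^2$. Since $\av{1-\iota}\to0$, this proves (b).

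For (c), let $O_s=\exp(N^{1/3}s\,\Omega)$ and $\eta^N_s=O_s^\top\xi_{\mathsf t+N^{1/3}s}$, stopped when the time reaches $T$. On a bounded range of $s$, the stop occurs with vanishing probability. By Lemma \ref{lem:slow}, $\eta^N$ has drift $O_s^\top(pBu+\epsilon)$, bounded covariation rate $O_s^\top(\mathsf D+\epsilon')O_s$, and vanishing jumps. Because $\mathsf t$ is uniform, $u$ is bounded in $L^2(ds\,d\PP)$ and $\epsilon,\epsilon'\to0$ in $L^1(ds\,d\PP)$ on bounded intervals. Hence the $\eta^N$ are tight, with continuous limits.

By (b), while $\eta^N$ lies in a compact set its drift differs from $-\frac12O_s^\top\mathsf MO_s\nabla f(\eta^N_s)$ by a term that vanishes in $L^1$. As functions of $s$, the matrices $O_s^\top\mathsf MO_s$ and $O_s^\top\mathsf DO_s$ converge weakly to $\mu I$ and $\nu I$. Every limit therefore solves the martingale problem on $C_c^\infty$ for $\frac\nu2\Delta-\frac\mu2\nabla f\cdot\nabla$, with initial density $\psi^2$. The drift $-\frac\mu2\nabla f=\nu\nabla\log\psi$ is locally Lipschitz, so the limit is unique. Finally, $\av{|p\fs-\xi|}\to0$ lets us replace $\xi$ by $p\fs$ at finitely many times.
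\end{proof}

The functions $\bar a,\hat p$ and the numbers $\mu,\kappa,\tau$ do not depend on the sensor $\tilde\beta$. In an LQG problem the whole feedback law is independent of the sensor. This fails at a critical point.

\begin{corollary}\label{cor:ce}
Assume \ref{A1}--\ref{A5} for two sensors with $(\nu_1,h_1)\ne(\nu_2,h_2)$, the other data being the same. Then $u_1^*\ne u_2^*$. Suppose the population starts near $S^*$ and is observed by the second sensor. If \eqref{policy} is used with the correct filter but with the profile $u_1^*$, then $\liminf\Delta^N>\mathcal E_2$.
\end{corollary}

\begin{proof}
If $u_1^*=u_2^*$, then $\nabla f_1=\nabla f_2$, because $pB\ne0$ and both functions are radial when $k=2$. Subtracting the two equations \eqref{HJB} shows that $\frac12(\nu_1-\nu_2)\Delta f_1+(h_1-h_2)\cdot\xi$ is constant. If $\nu_1\ne\nu_2$, then $f_1$ is a polynomial of degree at most three, which contradicts \eqref{growth}. So $\nu_1=\nu_2$, and then $h_1=h_2$, contrary to assumption.

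The proof that $\{T'<T\}$ is negligible used only \eqref{growth} and radial symmetry, so it applies to $f_1$. Thus $u_{\mathsf t}=u_1^*(\xi_{\mathsf t})$ with probability tending to one. If $\Delta^N\to\mathcal E_2$ along a subsequence, Theorem \ref{thm:main}(b) gives $u_1^*=u_2^*$ almost everywhere for the positive density $\psi_2^2$. This is impossible, since both functions are continuous.
\end{proof}

\section{Examples}

\subsection{Ising Model}
This is the example of \cite[Sec.~5.1]{Pal}, except that we allow the two states to be tested at different rates. Let $x=\Sigma^1-\Sigma^0$. An agent leaves state $\sigma\in\{0,1\}$ at rate $\alpha^\sigma$, chosen in a compact subinterval of $(0,\infty)$ with $1$ in its interior. The running cost is
$$
\bb^{-1}\sum_\sigma\Sigma^\sigma\alpha^\sigma(\log\alpha^\sigma-1)-\mathbf Hx-\tfrac12\mathbf Jx^2,\qquad
\mathbf J=\bb^{-1}+N^{-2/3}\mathbf j,\quad\mathbf H=N^{-1}\mathbf h.
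$$
An agent in state $\sigma$ reports its state at rate $q_\sigma\ge0$, and $q=(q_0+q_1)/2>0$.

The steady state is $x=0$, $A^*=(1,1)$, with $L^*=-\bb^{-1}$. The drift is $b=\alpha^0(1-x)-\alpha^1(1+x)$. For $W'=-y/(2\bb)$, minimizing over all positive rates gives
$$
\bb\min_\alpha\ell^W=1-\cosh y+x\sinh y-\tfrac12x^2.
$$
The choice $\sinh y=x$ gives $\frac12(\sqrt{1+x^2}-1)^2$, which proves \ref{A2}. We have $E=-2$, $B=(1,-1)$, $R=I/(4\bb)$, $Z=-1/(4\bb)$ and $G=(1,-1)^\top$. So $F=0$, $p=r=1$ and $\mu=8\bb$. By symmetry $W_3=0$, and the choice $y=x$ gives $\kappa=1/(8\bb)$.

The jumps of $x$ are $\pm2/N$, so $\Theta(x,Gx)=4(1-x^2)$. The filter equation is
$$
4(1-x^2)-4\Pi(x)-\Big(\frac{q_0}{2(1-x)}+\frac{q_1}{2(1+x)}\Big)\Pi(x)^2=0.
$$
Put
$$
\theta=\frac{\sqrt{1+q}-1}{\sqrt{1+q}+1}\in(0,1).
$$
Then $\Pi=1-\theta$, $\hF=-2\sqrt{1+q}$ and $\nu=4\theta$, so all assumptions hold. Since $\Gamma(x)=1/(2\bb)+O(x^2)$, we find
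$$
LQG=-\frac{1+\theta}{2\bb},\qquad\tau=-\frac{\mathbf j}2,\qquad h=\frac{(1-\theta)^2(q_1-q_0)}{16\,\bb\sqrt{1+q}}-\mathbf h.
$$
At the critical point $\mathbf j=\mathbf h=0$ with $q_0=q_1$, Theorem \ref{thm:main} reads
\begin{equation}\label{ising}
\bb\inf_\alpha J^N=-1-\frac{1+\theta}{2N}+\frac{e_0}{2^{1/3}}\Big(\frac\theta N\Big)^{4/3}+o(N^{-4/3}).
\end{equation}
Here $e_0\approx1.06036$ is the lowest eigenvalue of $-d^2/d\xi^2+\xi^4$. The magnetization is asymptotically $(4\theta/N)^{1/3}$ times a variable whose density is the square of the corresponding eigenfunction. So better information makes the fluctuations larger. The formal value $\theta=1$ corresponds to the fully observed oscillator of \cite{LPP}.

Formula \eqref{ising} also holds for the infinite-horizon average cost. For the lower bound, apply Theorem \ref{thm:main}(a) on consecutive blocks of length $N^2$, conditionally on the past. For the upper bound, use $\alpha=(1,1)$ for a time $\log^2N$ before each block. The agents then evolve independently, and by Hoeffding's inequality the block starts near $S^*$.

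Now let $\mathbf h=0$ and $q_1>q_0$. The dynamics and the cost are symmetric, but $h>0$. The reflected function $\psi(-\xi)$ is not the ground state, so its energy $\mathcal E-2h\int\xi\psi^2$ exceeds $\mathcal E$. Hence $\int\xi\psi^2<0$. Every policy that is optimal to order $N^{-4/3}$ shifts the population toward the state that is tested less, by an amount comparable with its fluctuations.

\subsection{Three-State Cycle}
Let the states be $\mathbb Z/3\mathbb Z$. An agent moves from $\sigma$ to $\sigma+1$ at rate $\alpha^\sigma\in[\frac12,2]$, and reports its state at rate $q>0$. Take $S^*$ uniform and $A^*=(1,1,1)$. Then $x$ lies in the plane $\sum x^\sigma=0$, with its Euclidean norm. With the added flux $y^\sigma=\Sigma^\sigma(\alpha^\sigma-1)$, take the running cost
$$
|y|^2-\mathbf J|x|^2+|x|^4,\qquad\mathbf J=\tfrac34+N^{-2/3}\mathbf j.
$$
The drift is $b=E(x+y)$, where $(Ex)^\sigma=x^{\sigma-1}-x^\sigma$. On the plane, $E+E^\top=-3I$ and $EE^\top=3I$. For $W=-\frac12|x|^2$ we get
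$$
\ell^W=\big|y-\tfrac12E^\top x\big|^2+|x|^4.
$$
Thus \ref{A2} holds and $\kappa=1$. The closed loop $F=E+\frac32I$ has eigenvalues $\pm\mathrm i\sqrt3/2$, so $k=2$, and $\mu=3$. Also $\Theta=I$, and \eqref{FARE} gives
$$
\Pi=\frac{1-\nu}3I,\qquad\nu=\frac{\sqrt{9+12q}-3}{\sqrt{9+12q}+3}.
$$
For a population started near $S^*$, the optimal cost is $-(1+\nu)/(2N)+N^{-4/3}\mathcal E+o(N^{-4/3})$. Here $\mathcal E$ is the lowest eigenvalue of $-\frac{\nu^2}3\Delta+|\xi|^4-\mathbf j|\xi|^2$ in the plane. The optimally controlled population circles $S^*$ with angular frequency $\sqrt3/2$. Its amplitude is of order $N^{-1/3}$, and its amplitude and phase diffuse on the time scale $N^{1/3}$.

\end{document}
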